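\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Non-collocated Stabilization of a Flexible Beam by Delayed Output Feedback: Talbot Delays and the Optimal Decay Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an undamped Euler--Bernoulli cantilever with smooth coefficients, driven by a force at the tip and observed by one sensor at the clamped end. Without tip mass the measurement is the bending strain. With a tip mass it is the shear force, or a short-memory half derivative of the strain. Earlier exponentially stabilizing designs for such beams simulate a copy of the beam. We show that one delay can replace this observer. The feedback $u(t)=k(t)y(t-h)$, with a periodic scalar gain, achieves any prescribed exponential decay rate if $h>0$ is a rational multiple of the Talbot time of the beam. For all other $h$, no gain is exponentially stabilizing. More generally, a finite-dimensional linear controller with finitely many delay lines, time-varying or not, can be exponentially stabilizing only if some sum of its delays is such a multiple. For a class of conservative systems whose spectral gaps grow at least linearly, we determine the optimal decay rate under $u(t)=k(t)y(t-h)$: it is the value of a Green function at the origin, divided by $h$. For the uniform beam with tip mass $m\ge1/3$, the law $u(t)=-kw_{xxx}(0,t-2/\pi)$ is exponentially stabilizing for all small constants $k>0$.
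\end{abstract}

\section{Introduction}

We study the stabilization of a flexible beam whose actuator and sensor lie at opposite ends. The beam is described by
\begin{equation}\label{beam}
\left\{\begin{array}{l}
\varrho(x)w_{tt}(x,t)+(EI(x)w_{xx})_{xx}(x,t)=0,\quad x\in(0,1),\ t>0,\\
w(0,t)=w_x(0,t)=w_{xx}(1,t)=0,\\
mw_{tt}(1,t)-(EIw_{xx})_x(1,t)=u(t)+F(t),
\end{array}\right.
\end{equation}
where the density $\varrho$ and the stiffness $EI$ are positive functions in $C^\infty[0,1]$, $m\ge0$ is the tip mass, $u$ is the control and $F$ is a matched disturbance. The state $X(t)=(w(\cdot,t),w_t(\cdot,t),w_t(1,t))$, with the last entry omitted if $m=0$, is measured in the energy norm
\[
\|X(t)\|^2=\int_0^1\big[EI|w_{xx}|^2+\varrho|w_t|^2\big]dx+m|w_t(1,t)|^2 .
\]
The output is one of the following signals:
\begin{itemize}
\item[(Y1)] $m=0$ and $y(t)=w_{xx}(0,t)$, the bending strain;
\item[(Y2)] $m>0$ and $y(t)=(EIw_{xx})_x(0,t)$, the shear force;
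\item[(Y3)] $m>0$ and $y(t)=\int_0^\delta s^{-1/2}w_{xxt}(0,t-s)\,ds$, a half derivative of the strain with a fixed memory $\delta>0$.
\end{itemize}
Some amplification of the strain is needed when $m>0$. The input operator is then compact, so square integrable controls that depend boundedly on the initial state cannot give exponential decay \cite{Rao,Triggiani}. A central role is played by
\[
T_*=\frac{L^2}{\pi},\qquad L=\int_0^1\Big(\frac{\varrho(x)}{EI(x)}\Big)^{1/4}dx .
\]
We call $T_*$ the Talbot time, because the high modes of the beam regroup at its rational multiples, as in the Talbot effect \cite{Berry}.

With collocated sensors the problem is well understood. Tip velocity feedback stabilizes the beam with tip mass strongly but not exponentially \cite{Littman,Rao}, and adding $w_{xxxt}(1,t)$ to the feedback gives exponential decay \cite{Conrad,Guo}. Non-collocated control, studied since the experiments of Cannon and Schmitz \cite{Cannon}, is harder because the modal residues alternate in sign. A direct feedback that damps the even modes excites the odd ones. The known remedy is an infinite-dimensional observer. Guo, Wang and Yang \cite{GWY} used one to stabilize the uniform beam with $m=0$ from $w_{xx}(0,t)$. Mei \cite{Mei} treated $m>0$, feeding back the high order trace $\widehat w_{xxxt}(1,t)$ of the observer. With the additional measurement $w(1,t)$ and a second auxiliary beam, he also compensated the disturbance. Fkirine and Paunonen \cite{FP} recently developed observer-based stabilization for abstract boundary control systems, and obtained polynomial decay for a non-uniform beam with a tip body. In each of these designs the controller solves a beam equation in real time. It is natural to ask whether this is necessary, and how simple a stabilizing controller can be.

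Delays usually destabilize undamped systems \cite{DLP,LRW}, and for beams they have been compensated by an observer and a predictor \cite{GY}. For strings, on the other hand, delays matched to the travel time can stabilize \cite{Gugat,WGK} and can make up for non-collocation \cite{Udwadia,YM}. Those results rely on the absence of dispersion, and a beam has no single travel time. Stabilization by time-varying gains goes back to Brockett's problem \cite{Brockett}. For finite-dimensional plants with delay, Insperger \cite{Insperger} introduced act-and-wait control, in which the gain is switched off for longer than the delay. We use this idea as well. The new difficulty is that one scalar gain must damp infinitely many modes at a uniform rate.

{\it The main contributions are as follows. 1) For $h>0$ (with $h\ge4\delta$ in case (Y3)), the feedback
\begin{equation}\label{law}
u(t)=k(t)y(t-h)
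\end{equation}
achieves every decay rate if $h/T_*$ is rational, and no positive rate otherwise (Theorem \ref{dichotomy}). 2) No finite-dimensional linear controller with finitely many delay lines is exponentially stabilizing unless some sum of its delays is a positive rational multiple of $T_*$ (Theorem \ref{nogo}). For (Y1) and (Y2) this condition is also sufficient among time-invariant controllers (Theorem \ref{lti}). 3) For conservative systems satisfying (H1) and (H2) below, we compute the exact optimal decay rate under (\ref{law}) (Theorem \ref{rate}). 4) For the uniform beam with $m\ge1/3$, one delayed shear measurement with a small constant gain suffices (Theorem \ref{explicit}).} The disturbance is not cancelled as in \cite{Mei}. Under the periodic feedback we prove an input-to-state bound for it.

The paper is organized as follows. Section 2 puts the system in modal form and constructs the gains. Section 3 proves the optimal rate and the arithmetic criteria. Section 4 treats time-invariant controllers and the explicit example, and Section 5 contains concluding remarks. The spectral analysis of the beam is given in the appendix.

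\section{Modal form and controller design}

Let $\mathbb Z^*=\mathbb Z\setminus\{0\}$. Let $(e_n)$ be the standard basis of $\mathbf H=\ell^2(\mathbb Z^*)$, and let $\mathcal S\subset\mathbf H$ consist of the sequences that decay faster than every power. We call $X\in\mathbf H$ real if $X_{-n}=\overline{X_n}$. The letter $C$ denotes a positive constant that may change from line to line. Consider the system
\begin{equation}\label{modal}
\dot X_n(t)=i\omega_nX_n(t)+b_n[u(t)+F(t)],\qquad y(t)=\sum_{n\in\mathbb Z^*}c_nX_n(t),
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(H1)] $\omega_{-n}=-\omega_n$, $\omega_1>0$, and for some $\nu\ge1$ we have $C^{-1}n\le\omega_{n+1}-\omega_n\le Cn^\nu$ for all $n\ge1$.
\item[(H2)] $b_{-n}=\overline{b_n}$, $c_{-n}=\overline{c_n}$, $r_n:=b_nc_n\ne0$, and for some $\sigma\in[0,1]$ we have $|b_n|\le C|n|^{-\sigma}$ and $|c_n|\le C|n|^{\sigma}$.
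\end{itemize}
Put $A=\operatorname{diag}(i\omega_n)$. The transfer function is $G(s)=\sum_n r_n/(s-i\omega_n)$. Since $(|j|/|n|)^\sigma\le(|n|+|j|)/|n|$, the assumptions give
\begin{equation}\label{gap}
|\omega_n-\omega_j|\ge C^{-1}|n-j|(|n|+|j|),\qquad
\frac{|b_nc_j|}{|\omega_n-\omega_j|}\le\frac{C}{|n|\,|n-j|}\qquad(n\ne j).
\end{equation}

The filter in (Y3) has the transfer function $\Theta(s)=s\int_0^\delta t^{-1/2}e^{-st}dt$. Integration by parts on $(\delta,\infty)$ shows that $\Theta(s)=\sqrt{\pi s}+O(1)$ for $\re s\ge0$. Moreover $\Theta(i\omega)\ne0$ for $\omega>0$, because $\int_0^\delta t^{-1/2}\sin\omega t\,dt>0$. The next proposition is proved in the appendix.

\begin{proposition}\label{spec}
System (\ref{beam}) with output (Y1) or (Y2) is unitarily equivalent to a system (\ref{modal}) that satisfies (H1) and (H2). The residues $r_n$ are purely imaginary, and as $n\to+\infty$,
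\begin{equation}\label{asy}
\omega_n=\frac{\pi}{T_*}(n+\theta)^2+\omega_*+o(1),\qquad r_n=(-1)^nr_*+o(1),
\end{equation}
where $4\theta\in\mathbb Z$, $\omega_*\in\mathbb R$ and $r_*\ne0$. If $m>0$, then $w_{xx}(0,t)=\sum c_n^0X_n(t)$ with $b_nc_n^0=O(|n|^{-1})$. In that case (H2) and (\ref{asy}) also hold, with another $r_*\neq0$, for $c_n=\Theta(i\omega_n)c_n^0$.
\end{proposition}

In case (Y3) we use this last choice of $c_n$, and we let the beam move freely before $t=0$. The transfer function is then $G(s)=\Theta(s)\sum b_nc_n^0/(s-i\omega_n)$. The formula $y(t)=\sum c_nX_n(t)$ holds whenever the input vanishes on $[t-\delta,t]$. All lemmas of Sections 2 and 3 cover both (Y3) and (\ref{modal}), with $\delta=0$ in the latter case.

\begin{lemma}\label{transfer}
The function $G$ is bounded on $\re s\ge\lambda$ for each $\lambda>0$, and the bound tends to zero as $\lambda\to\infty$. For fixed $s$ with $\re s>0$, we have $G(s+i\omega_n)-r_n/s\to0$ as $|n|\to\infty$.
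\end{lemma}

\begin{proof}
By (\ref{gap}), an interval of length $R$ contains at most $C(1+\sqrt R)$ frequencies. Dyadic summation gives $\sum_j|s-i\omega_j|^{-1}\le C(\lambda^{-1}+\lambda^{-1/2})$ for $\re s\ge\lambda$. Also by (\ref{gap}),
\begin{equation}\label{tail}
\sum_{j\ne n}|\omega_n-\omega_j|^{-1}\le C|n|^{-1/2}.
\end{equation}
This proves both claims for (\ref{modal}). In case (Y3) we have $\omega_j=O(j^2)$, so
\[
|\Theta(s)b_jc_j^0|\le C+C|j|^{-1}|s-i\omega_j|^{1/2}.
\]
By the Cauchy--Schwarz inequality, any set of terms of $G(s)$ contributes at most $C(\Sigma+\Sigma^{1/2})$, where $\Sigma$ is the corresponding sum of $|s-i\omega_j|^{-1}$. Finally, $[\Theta(s+i\omega_n)-\Theta(i\omega_n)]b_nc_n^0\to0$.
\end{proof}

We now specify the controllers. Given $h_1,\dots,h_q>0$ with $q\ge0$, let $\mathcal D$ be the set of their combinations with nonnegative integer coefficients, including $0$. Consider
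\begin{equation}\label{general}
u(t)=(\mathcal Ky)(t)=\sum_{\tau\in\mathcal D}k_\tau(t)y(t-\tau)+\int_0^tf(t,s)y(s)\,ds,
\end{equation}
with real $k_\tau\in L^\infty_{loc}[0,\infty)$ and $f\in L^2_{loc}([0,\infty)^2)$. Here $y(t)$ is replaced by $0$ for $t<0$. By the method of steps, (\ref{general}) includes every controller that starts at rest and is assembled, without algebraic loops, from finitely many integrators, bounded time-varying gains and delay lines of lengths $h_1,\dots,h_q$.

Let $\mathcal G$ be the causal operator with transfer function $G$. For $X(0)\in\mathcal S$ and $F\in L^2_{loc}$, the closed-loop system reads
\[
y=\sum_n c_nX_n(0)e^{i\omega_nt}+\mathcal G(\mathcal Ky+F).
\]
Equip $L^2(0,T)$ with the weight $e^{-\lambda t}$. Then $\|\mathcal K\|$ is bounded uniformly in $\lambda\ge0$, while $\|\mathcal G\|\to0$ as $\lambda\to\infty$ by Lemma \ref{transfer}. Hence $I-\mathcal G\mathcal K$ is invertible on $L^2(0,T)$, and the closed loop has a unique solution. Bessel's inequality for separated exponentials gives $\|X(t)\|\le\|X(0)\|+C_T\|u+F\|_{L^2(0,T)}$ for $t\le T$.

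A controller \emph{achieves the rate} $\gamma$ if, for $F=0$ and some $M$,
\[
\|X(t)\|\le Me^{-\gamma t}\|X(0)\|\qquad(t\ge0,\ X(0)\in\mathcal S).
\]
The solution operators then extend to $\mathbf H$ by continuity. If $\gamma>0$, the controller is exponentially stabilizing. Since the closed loop has real coefficients, allowing complex states does not change the operator norms.

Call a matrix \emph{smoothing} if its $(n,j)$ entry decays faster than every power of $|n|+|j|$. Such a matrix is compact and maps $\mathbf H$ into $\mathcal S$. Its product with a bounded diagonal matrix, or with another smoothing matrix, is smoothing. The next lemma is a smooth version of a known property of exponentials with growing gaps \cite{Haraux}.

\begin{lemma}\label{moment}
Let $J$ be a nonempty open interval and let $a\in\mathcal S$. If $\sum a_ne^{i\omega_nt}$ vanishes on $J$, then $a=0$. Moreover, there is $u\in C_c^\infty(J)$ with $\int u(t)e^{-i\omega_nt}dt=a_n$ for all $n$, and $u$ can be chosen real if $a$ is real.
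\end{lemma}

\begin{proof}
Take $0\le\chi\in C_c^\infty(J)$ with $\int\chi=1$, and set $\Gamma_{nj}=\int\chi(t)e^{i(\omega_j-\omega_n)t}dt$. By (\ref{gap}), $\Gamma-I$ is smoothing. Thus $\ker\Gamma$ is a finite-dimensional subspace of $\mathcal S$. It consists of those $a\in\mathcal S$ for which $\sum a_ne^{i\omega_nt}=0$ on $\{\chi>0\}$, so differentiation shows that it is invariant under $A$. If it were nonzero, it would contain some $e_n$, which is impossible. Hence $\Gamma$ is invertible, and the first claim follows. The vector $d=\Gamma^{-1}a=a-(\Gamma-I)d$ lies in $\mathcal S$. Take $u=\chi\sum d_je^{i\omega_jt}$, or its real part if $a$ is real.
\end{proof}

We turn to the design of the gain in (\ref{law}), with $F=0$. Fix $h>0$ and $l>0$ with $\delta\le l\le h/4$, and put
\[
z_n=r_ne^{-i\omega_nh},\qquad Z=\operatorname{diag}(z_n).
\]
A \emph{block} of length $T$ is a real gain $k\in C_c^\infty(0,T)$ such that, for each $t\in\operatorname{supp}k$, we have $t\ge h+l$ and $k=0$ on $[t-h-l,t-h]$. A block therefore uses only outputs that were recorded during the block itself, while the system moved freely. Its \emph{transition} is the map $X(0)\mapsto X(T)$. Blocks can be concatenated, and their transitions then multiply.

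The vector $\Xi(t)=e^{-tA}X(t)$ is constant while $u=0$. Suppose that a pulse $k\in C_c^\infty$ uses outputs recorded while $\Xi=v$. Then it adds $B_kv$ to $\Xi$, where
\begin{equation}\label{pulse}
(B_k)_{nj}=b_nc_je^{-i\omega_jh}\int k(t)e^{i(\omega_j-\omega_n)t}dt .
\end{equation}
By (\ref{gap}), $B_k-(\int k)Z$ is smoothing. If the integral in (\ref{pulse}) is stopped at an intermediate time, one integration by parts bounds the off-diagonal entries by $C/(|n||n-j|)$, which is square summable. Hence the maps $X(0)\mapsto X(t)$ are uniformly bounded on $\mathbf H$ during any block.

\begin{lemma}\label{poly}
Let $p$ be a real polynomial of degree at most $2d$ with $p(0)=1$. There is a block of length $T=2d(h+2l)$ whose transition is $e^{TA}p(Z)$ plus a smoothing matrix.
\end{lemma}

\begin{proof}
By factorization and concatenation, it suffices to treat $d=1$ and $p(z)=1+\alpha z+\beta z^2$. Choose pulses $k_1,k_2,k_3$ supported in
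\[
(h+l,h+2l),\qquad(h+4l,h+5l),\qquad(2h+3l,2h+4l),
\]
with integrals $1$, $\alpha-1-\beta$ and $\beta$, respectively. Since $4l\le h$, the first two pulses use outputs recorded before the first pulse. The third uses outputs recorded between the first and the second. Thus $k_1+k_2+k_3$ is a block, and
\[
\Xi(T)=\big[I+B_{k_1}+B_{k_2}+B_{k_3}(I+B_{k_1})\big]\Xi(0).
\]
Up to a smoothing matrix, the bracket equals $I+\alpha Z+\beta Z^2$.
\end{proof}

These blocks will damp the high modes. What remains is removed one dimension at a time, in the spirit of finite-dimensional nullification by output feedback \cite{AW}.

\begin{lemma}\label{kill}
Suppose that $\inf|r_n|>0$. If $V\subset\mathcal S$ is spanned by finitely many real vectors, then the transition of some block annihilates $V$.
\end{lemma}

\begin{proof}
Take a real $v\in V\setminus\{0\}$. Its free output $y_v(t)=\sum c_nv_ne^{i\omega_nt}$ is real and smooth. By Lemma \ref{moment}, it has no zero on some open interval $J\subset(l,2l)$. Since $|b_n|\ge C^{-1}|n|^{-1}$, the same lemma gives a real $u\in C_c^\infty(J+h)$ with $\int u(t)e^{-i\omega_nt}dt=-v_n/b_n$ for all $n$. The gain $k(t)=u(t)/y_v(t-h)$, extended by zero, is a block of length $h+2l$. Its transition annihilates $v$, preserves $\mathcal S$, and maps real vectors to real vectors. The image of $V$ thus satisfies the same hypothesis and has smaller dimension. We conclude by induction.
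\end{proof}

\section{Stability of the closed-loop system}

We first determine how an arbitrary controller (\ref{general}) acts on a high mode. Fix $T>0$ and put $\mathcal D_T=\mathcal D\cap(0,T]$. For $r\in\mathbb C$ and $\zeta=(\zeta_\tau)_{\tau\in\mathcal D_T}$, define
\[
(\mathcal K_\zeta\varphi)(t)=k_0(t)\varphi(t)+\sum_{\tau\in\mathcal D_T}\zeta_\tau k_\tau(t)\varphi(t-\tau).
\]
Let $\Phi(r,\zeta)=\varphi(T)$, where $\varphi$ solves the scalar delay equation
\begin{equation}\label{limit}
\dot\varphi=r\mathcal K_\zeta\varphi,\qquad\varphi(0)=1,\qquad\varphi(t)=0\quad(t<0).
\end{equation}
By the method of steps, $\Phi$ is continuous and is a polynomial in $\zeta$ with constant term $\exp(r\int_0^Tk_0)$. A monomial $\prod\zeta_\tau^{\alpha_\tau}$ occurs in it only if $\sum\alpha_\tau\tau\le T$.

\begin{lemma}\label{high}
Let $X^{(n)}$ solve the closed-loop system under (\ref{general}), with $F=0$ and $X^{(n)}(0)=e_n$. Then
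\[
e^{-i\omega_nT}X^{(n)}_n(T)-\Phi\big(r_n,(e^{-i\omega_n\tau})_{\tau\in\mathcal D_T}\big)\to0\qquad(|n|\to\infty).
\]
\end{lemma}

\begin{proof}
By compactness, we may work along a subsequence on which $r_n\to r$ and $e^{-i\omega_n\tau}\to\zeta_\tau$. Let $E_n$ be multiplication by $e^{i\omega_nt}$ on $L^2(0,T)$. Put $\mathcal G_n=E_n^{-1}\mathcal GE_n$ and $\mathcal K_n=E_n^{-1}\mathcal KE_n$. If $y$ is the output, then $\varphi_n=c_n^{-1}E_n^{-1}y$ satisfies
\[
\varphi_n=1+\mathcal G_n\mathcal K_n\varphi_n,\qquad
e^{-i\omega_nT}X_n^{(n)}(T)=1+r_n\int_0^T\mathcal K_n\varphi_n\,dt .
\]
The transfer function of $\mathcal G_n$ is $G(s+i\omega_n)$. By Lemma \ref{transfer}, it converges boundedly to $r/s$ on $\re s=1$. Plancherel's theorem shows that $\mathcal G_n\to r\mathcal I$ strongly, where $\mathcal I$ is integration from $0$ to $t$. Next, $\mathcal K_n\to\mathcal K_\zeta$ strongly, because the integral term of $\mathcal K$ is compact and $E_n\to0$ weakly. The operators $(I-\mathcal G_n\mathcal K_n)^{-1}$ are unitarily equivalent, so they are uniformly bounded. The solution of (\ref{limit}) satisfies $\varphi=1+r\mathcal I\mathcal K_\zeta\varphi$, and therefore
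\[
\varphi_n-\varphi=(I-\mathcal G_n\mathcal K_n)^{-1}(\mathcal G_n\mathcal K_n-r\mathcal I\mathcal K_\zeta)\varphi\to0 .
\]
It follows that $e^{-i\omega_nT}X_n^{(n)}(T)\to1+r\int_0^T\mathcal K_\zeta\varphi\,dt=\varphi(T)$.
\end{proof}

Let $K_h$ be the set of limit points of $z_n=r_ne^{-i\omega_nh}$ as $|n|\to\infty$. It is compact, nonempty and symmetric about the real axis. Define
\begin{equation}\label{green}
g(K_h)=\sup\Big\{-\frac1d\log\max_{K_h}|p|:\ d\ge1,\ \deg p\le d,\ p(0)=1\Big\}\in[0,\infty],
\end{equation}
where $p$ ranges over complex polynomials. Let $\Omega$ be the unbounded component of $\mathbb C\setminus K_h$. By Runge's theorem and the maximum principle, $g(K_h)>0$ exactly when $0\in\Omega$. In that case $g(K_h)$ is the value at $0$ of the Green function of $\Omega$ with pole at infinity, taken to be $+\infty$ if $K_h$ has zero capacity \cite[Section 5.5]{Ransford}. The same quantity governs polynomial matrix iterations \cite{DTT}. The proofs below use only (\ref{green}).

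\begin{theorem}\label{rate}
Let system (\ref{modal}) satisfy (H1) and (H2), and let $h>0$. The supremum of the rates achieved by (\ref{law}), over all real gains $k\in L^\infty_{loc}[0,\infty)$, is
\[
\gamma^*(h)=\frac{g(K_h)}{h}.
\]
In particular, exponential stabilization is possible if and only if $0$ lies in the unbounded component of $\mathbb C\setminus K_h$. For each $0<\gamma<\gamma^*(h)$ there are a smooth periodic gain and a constant $M$ such that
\begin{equation}\label{iss}
\|X(t)\|\le Me^{-\gamma t}\|X(0)\|+M\sup_{s\ge0}\|F\|_{L^2(s,s+1)},\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Write $g=g(K_h)$. We divide the proof into four steps.

{\bf Step 1.} We show that no rate exceeds $g/h$. For the feedback (\ref{law}) and $T=dh$, equation (\ref{limit}) gives $\Phi=p(r\zeta_h)$, where $p$ is a polynomial of degree at most $d$ with $p(0)=1$. If the rate $\gamma$ is achieved, then Lemma \ref{high} and (\ref{green}) yield
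\[
Me^{-\gamma dh}\ge\max_{K_h}|p|\ge e^{-gd}.
\]
Letting $d\to\infty$ gives $\gamma\le g/h$. The rate $0$ is achieved by $k=0$.

{\bf Step 2.} We damp all but a finite-dimensional space of smooth states. Let $0<\gamma<g/h$, and choose $0<l\le h/4$ with $\gamma(h+2l)<g$. Since $g>0$, we have $0\notin K_h$, and so $\inf|r_n|>0$. Take a polynomial $p$ from (\ref{green}) with $\max_{K_h}|p|<e^{-\gamma d(h+2l)}$. Replace it by $[p(z)+\overline{p(\bar z)}]/2$, and then square it. This gives a real polynomial $p$ of degree at most $2d$, and a number $\vartheta$, such that
\[
p(0)=1,\qquad\max_{K_h}|p|<\vartheta<e^{-\gamma T},\qquad T=2d(h+2l).
\]
Let $W$ be the transition given by Lemma \ref{poly}. Moving finitely many diagonal entries into the smoothing part, we write $W=D+R$ with $D$ diagonal, $\|D\|<\vartheta$ and $R$ smoothing.

Since $R$ is compact, the spectrum of $W$ in $|\lambda|\ge\vartheta$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity. Let $\Pi$ be their Riesz projection and $V$ its range. Then $\|W^j(I-\Pi)\|\le C\vartheta^j$. If $|\lambda|\ge\vartheta$ and $(\lambda-W)v\in\mathcal S$, then
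\[
v=(\lambda-D)^{-1}[Rv+(\lambda-W)v]\in\mathcal S .
\]
Induction along Jordan chains shows that $V\subset\mathcal S$. As $W$ preserves real vectors, $V$ is spanned by real vectors.

{\bf Step 3.} We construct the periodic gain. Lemma \ref{kill} gives a block of some length $T'$ whose transition $S$ annihilates $V$. Apply the block of Step 2 $j$ times, and then this block once. The resulting block has length $P=jT+T'$, and for large $j$ its transition satisfies
\[
\|SW^j\|=\|SW^j(I-\Pi)\|\le C\|S\|\vartheta^j\le e^{-\gamma P}.
\]
Fix such a $j$ and repeat the block with period $P$. The solution operators are bounded within a period, so the rate $\gamma$ is achieved.

{\bf Step 4.} We include the disturbance. By linearity and periodicity, it suffices to consider $X(0)=0$ and $F$ supported in $[0,P]$, and then to sum a geometric series. Well-posedness gives $\|X(t)\|\le C\|F\|_{L^2}$ on $[0,P]$, and $(c_nX_n(P))\in\ell^2$. From time $P$ on, the recorded outputs are again free outputs, now with series converging in $L^2_{loc}$. Formula (\ref{pulse}) remains valid for them, so $\|X(t)\|\le Ce^{-\gamma t}\|F\|_{L^2}$ for all $t$. This proves (\ref{iss}).
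\end{proof}

\begin{remark}
If $|r_n|\to1$, then $\gamma^*(h)=-h^{-1}\log\operatorname{cap}K_h$, where $\operatorname{cap}$ is the logarithmic capacity. For example, take $r_n=1$, $h=2\pi$ and $\omega_n=n^2+a\sin n$ for $n\ge1$, with $0<a<1/2$. Then $K_h$ is an arc of angle $4\pi a$, and $\gamma^*=-(2\pi)^{-1}\log\sin\pi a$. So every positive finite value can occur as an optimal rate.
\end{remark}

We now return to the beam, beginning with the obstruction.

\begin{theorem}\label{nogo}
Consider (\ref{beam}) with $F=0$ and output (Y1), (Y2) or (Y3). Suppose that $\mathcal D$ contains no positive rational multiple of $T_*$. Then for every controller (\ref{general}) and every $T>0$,
\[
\sup\{\|X(T)\|:\ X(0)\in\mathcal S,\ \|X(0)\|=1\}\ge1 .
\]
In particular, no such controller is exponentially stabilizing.
\end{theorem}

\begin{proof}
Evaluated at $\zeta_\tau=e^{-i\omega_n\tau}$, each nonconstant monomial of $\Phi$ equals $e^{-i\omega_n\tau'}$ for some $\tau'\in\mathcal D\setminus\{0\}$. By (\ref{asy}), $\omega_n\tau'/(2\pi)$ differs by $o(1)$ from a quadratic polynomial in $n$ with the irrational leading coefficient $\tau'/(2T_*)$. By Weyl's equidistribution theorem \cite{KN}, the monomial has Ces\`aro mean zero along the even positive integers, and also along the odd ones.

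It follows from Lemma \ref{high} and (\ref{asy}) that the Ces\`aro means of $e^{-i\omega_nT}X_n^{(n)}(T)$ along these two classes are
\[
\exp\Big(r_*\int_0^Tk_0\Big)\qquad\text{and}\qquad\exp\Big(-r_*\int_0^Tk_0\Big).
\]
Their product is $1$, so one of them has modulus at least $1$. Hence $\limsup_n\|X^{(n)}(T)\|\ge1$.
\end{proof}

\begin{theorem}\label{dichotomy}
Consider (\ref{beam}) with output (Y1), (Y2) or (Y3). Let $h>0$, with $h\ge4\delta$ in case (Y3).
\begin{itemize}
\item[(i)] If $h/T_*$ is rational, then for every $\gamma>0$ there is a smooth periodic real gain $k$ such that (\ref{iss}) holds under $u(t)=k(t)y(t-h)$.
\item[(ii)] If $h/T_*$ is irrational, then no locally bounded gain makes this feedback exponentially stabilizing.
\end{itemize}
\end{theorem}

\begin{proof}
If $h/T_*$ is rational, then (\ref{asy}) shows that $K_h$ is a finite subset of the circle $|z|=|r_*|$. The polynomial $\prod_{z'\in K_h}(1-z/z')$ vanishes on $K_h$, so $g(K_h)=\infty$. Steps 2--4 of the proof of Theorem \ref{rate} now apply to every $\gamma$ with $l=h/4$. They apply to (Y3) as well, since $l\ge\delta$. Part (ii) is the case $q=1$ of Theorem \ref{nogo}.
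\end{proof}

\begin{remark}
Compared with \cite{GWY,Mei}, Theorem \ref{dichotomy} needs no observer, allows variable coefficients and gives any decay rate. Cases (Y1) and (Y3) use the same strain sensor as those papers. A known sensor lag is handled without a predictor, by lengthening it to a rational multiple of $T_*$. The case $q=0$ of Theorem \ref{nogo} shows that some infinite-dimensional memory is necessary: no finite-dimensional linear compensator works, even with time-varying coefficients and direct feedthrough.
\end{remark}

\section{Time-invariant controllers and an explicit example}

In this section the output is (Y1) or (Y2). Fix $\eta>0$ so that the discs $|s-i\omega_n|\le3\eta$ are disjoint. By (\ref{tail}), $G$ is bounded outside the discs $|s-i\omega_n|<\eta$, and
\begin{equation}\label{local}
G(s)=\frac{r_n}{s-i\omega_n}+G_n(s),\qquad\sup_{|s-i\omega_n|\le2\eta}|G_n(s)|\le C|n|^{-1/2}.
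\end{equation}

\begin{lemma}\label{small}
Let $Q$ be meromorphic on $\re s>-\varepsilon$, and let $\varkappa,C_0>0$. Suppose that at each regular point $s$ either $|Q(s)|\le C_0$, or $|Q(s)-z/(s-\lambda)|\le C_0$ for some $z$ and $\lambda\neq s$ with
\[
\re\lambda\le0,\qquad\re z\le-\varkappa,\qquad|z|\le C_0 .
\]
Then $(1-kQ)^{-1}$ is bounded on $\re s>-\varkappa k/2$ for all $0<k<k^*$, where $k^*>0$ depends only on $\varepsilon,\varkappa,C_0$.
\end{lemma}

\begin{proof}
In the first case, $|1-kQ|\ge1-C_0k$. In the second case, put $\zeta=s-\lambda$. Then $|\zeta-kz|\ge\re(\zeta-kz)\ge\varkappa k/2$, and hence $|\zeta|\le(1+2C_0/\varkappa)|\zeta-kz|$. Therefore $|1-kQ(s)|\ge(1+2C_0/\varkappa)^{-1}-C_0k$.
\end{proof}

\begin{lemma}\label{energy}
Let a time-invariant controller (\ref{general}) have the transfer function $N$, and let $\gamma>0$. Suppose that $N$ and $(1-NG)^{-1}$ are bounded and analytic on $\re s>-2\gamma$, and that $N(i\omega_n)\ne0$ for all $n$. Then the controller achieves the rate $\gamma$.
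\end{lemma}

\begin{proof}
The function $H=N/(1-NG)$ is bounded and analytic on this half-plane, with $H(i\omega_n)=0$ and $H'(i\omega_n)=-1/r_n$. For $X(0)=e_j$, the control has the Laplace transform $c_jH(s)/(s-i\omega_j)$. We invert the transform of $X_n$ and move the contour to $\re s=-\gamma$. No pole is crossed if $n\ne j$. If $n=j$, the residue cancels the free motion $e^{i\omega_nt}$. In both cases
\[
X_n(t)=\frac{b_nc_j}{2\pi i}\int_{\re s=-\gamma}\frac{e^{st}H(s)\,ds}{(s-i\omega_n)(s-i\omega_j)} .
\]
For $n=j$ this is bounded by $Ce^{-\gamma t}$. For $n\ne j$, (\ref{gap}) and (H1) bound it by
\[
Ce^{-\gamma t}|b_nc_j|\frac{\log(2+|\omega_n-\omega_j|)}{|\omega_n-\omega_j|}\le Ce^{-\gamma t}\frac{\log(|n|+|j|)}{|n|\,|n-j|}.
\]
The last expression is square summable over $n\neq j$, so the solution operator has norm at most $Ce^{-\gamma t}$.
\end{proof}

\begin{theorem}\label{lti}
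Consider (\ref{beam}) with output (Y1) or (Y2), and let $h$ be a positive rational multiple of $T_*$. There are a positive integer multiple $\tau$ of $h$, real constants $\beta,k$, and the impulse response $f$ of a stable finite-dimensional real system, such that
\[
u(t)=\beta y(t)+k\Big[y(t-\tau)+\int_0^tf(t-s)y(s)\,ds\Big]
\]
is exponentially stabilizing.
\end{theorem}

\begin{proof}
{\bf Step 1.} We use the static gain to shift even and odd modes in opposite directions. For small real $\beta\ne0$, the function $G^\beta=G/(1-\beta G)$ is bounded outside the discs $|s-i\omega_n|<\eta$. By (\ref{local}) and Rouch\'e's theorem, $1-\beta G$ has exactly one zero in each disc, and this zero is simple. The $r_n$ are imaginary, so $G(-\bar s)=\overline{G(s)}$, and the zero is an imaginary number $i\omega_n'$. Let $r_n'\ne0$ be the residue of $G^\beta$ there. By the maximum principle, $G^\beta(s)-r_n'/(s-i\omega_n')$ is bounded on $|s-i\omega_n|\le2\eta$, uniformly in $n$. From (\ref{local}),
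\[
i\omega_n'=i\omega_n+\beta r_n+o(1),\qquad r_n'=r_n+o(1)\qquad(|n|\to\infty).
\]

{\bf Step 2.} We choose the delay. There are arbitrarily large common multiples $\tau$ of $h$ and $32T_*$ with $\cos\omega_*\tau\ge1/2$. Take one so large that Step 1 applies to $\beta=-\pi/(2|r_*|\tau)$. Write $(-1)^nr_*=i\epsilon_n|r_*|$ with $\epsilon_n=\pm1$. By (\ref{asy}), as $n\to+\infty$,
\[
\re\big(r_n'e^{-i\omega_n'\tau}\big)=\epsilon_n|r_*|\sin\Big(\omega_*\tau-\epsilon_n\frac\pi2\Big)+o(1)=-|r_*|\cos\omega_*\tau+o(1).
\]
By symmetry, this real part is at most $-|r_*|/4$ whenever $|n|$ exceeds some $n_0$.

{\bf Step 3.} We correct the remaining modes. For $\varepsilon>0$, put
\[
\widehat f(s)=-\sum_{|n|\le n_0}\frac{\varepsilon\,(1/r_n'+e^{-i\omega_n'\tau})}{s-i\omega_n'+\varepsilon},\qquad N_1(s)=e^{-\tau s}+\widehat f(s).
\]
The function $\widehat f$ is real rational and stable. We have $r_n'N_1(i\omega_n')=-1+O(\varepsilon)$ for $|n|\le n_0$, and $\widehat f(i\omega_n')=O(\varepsilon)$ uniformly for $|n|>n_0$. Fix $\varepsilon$ so small that $\sup_n\re[r_n'N_1(i\omega_n')]<0$. On $\re s>-\varepsilon/2$ the function $N_1$ is bounded and Lipschitz, so Lemma \ref{small} applies to $Q=N_1G^\beta$.

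For small $k>0$, the functions $(1-kQ)^{-1}$ and $Q(1-kQ)^{-1}$ are therefore bounded on some half-plane $\re s>-2\gamma$, $\gamma>0$. So is $G^\beta(1-kQ)^{-1}$. Indeed, $|N_1|$ is bounded below on discs of a fixed radius about the points $i\omega_n'$, and $G^\beta$ is bounded outside them. With $N=\beta+kN_1$ we have
\[
(1-NG)^{-1}=(1+\beta G^\beta)(1-kQ)^{-1},
\]
and $N(i\omega_n)\ne0$ for small $k$. Lemma \ref{energy} completes the proof.
\end{proof}

For the uniform beam with a tip mass that is not too small, one term is enough. At the delay $2T_*$, the phase $e^{-i\omega_nh}$ alternates in step with the residues.

\begin{theorem}\label{explicit}
Let $\varrho=EI=1$ and $m\ge1/3$. There is $k^*>0$ such that, for every $0<k<k^*$, the feedback
\[
u(t)=-k\,w_{xxx}(0,t-2/\pi)
\]
exponentially stabilizes (\ref{beam}).
\end{theorem}

\begin{proof}
Put $h=2/\pi$. It suffices to show that $\inf_n\re z_n>0$. Then (\ref{local}) allows us to apply Lemma \ref{small} to $Q=-e^{-hs}G$, and Lemma \ref{energy} to $N=-ke^{-hs}$.

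{\bf Step 1.} We compute $\re z_n$. The eigenfunction with frequency $\omega_n=\mu^2$, $\mu>0$, is a multiple of
\[
\phi(x)=(\sinh\mu+\sin\mu)(\cosh\mu x-\cos\mu x)-(\cosh\mu+\cos\mu)(\sinh\mu x-\sin\mu x).
\]
The characteristic equation is
\begin{equation}\label{char}
1+\cosh\mu\cos\mu=m\mu\,\Psi(\mu),\qquad\Psi(\mu)=\cosh\mu\sin\mu-\sinh\mu\cos\mu .
\end{equation}
Here $\phi(1)=2\Psi(\mu)$ and $\phi'''(0)<0$. By (\ref{coef}), $r_n$ is a positive multiple of $\phi(1)\phi'''(0)/i$. Hence
\[
\re z_n=|r_n|\operatorname{sgn}\Psi(\mu)\,\sin(2\mu^2/\pi),
\]
and $\inf|r_n|>0$ by Proposition \ref{spec}.

{\bf Step 2.} We treat $0<\mu\le\pi$, which concerns only finitely many modes. Since $\Psi'=2\sinh\mu\sin\mu$, we have $\Psi(\mu)>0$. Then (\ref{char}) forces $\mu<2$, because $\cosh2\cos2<-1$. Thus $0<2\mu^2/\pi<\pi$ and $\re z_n>0$.

{\bf Step 3.} We treat $\mu=j\pi+t$ with $j\ge1$ and $0<t\le\pi$. Equation (\ref{char}) becomes
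\[
\cos t+(-1)^j\operatorname{sech}\mu=m\mu(\sin t-\tanh\mu\cos t),\qquad\operatorname{sech}\mu<0.09 .
\]
If $t\ge\pi/2$, the right side is at least $m\pi\tanh\pi>1$, which is impossible. If the right side were nonpositive, we would have $t<\pi/4$, and the left side would be positive. So $t<\pi/2$ and $\tan t>\tanh\mu$. It follows that $\operatorname{sgn}\Psi(\mu)=(-1)^j$ and that $d:=t-\pi/4>-e^{-2\mu}$. If $d>0$, then
\[
\frac4\pi m\mu d\le\sqrt2\,m\mu\sin d=m\mu(\sin t-\cos t)\le\cos t+0.09<0.8 .
\]
These bounds and $m\ge1/3$ give
\[
\frac{2\mu^2}{\pi}=2\pi j^2+j\pi+\frac\pi8+\frac2\pi d(2\mu-d),\qquad-0.01<\frac2\pi d(2\mu-d)<2.4 .
\]
Therefore $(-1)^j\sin(2\mu^2/\pi)>0.3$, and $\re z_n>0.3|r_n|$.
\end{proof}

\begin{remark}\label{damping}
Damping gives this feedback a tolerance to delay errors. Replace $i\omega_n$ in (\ref{modal}) by $\lambda_n=i\omega_n-\varepsilon|\omega_n|$ with $0<\varepsilon\le1$, and use a delay $h'$ with $|h'-2/\pi|\le c\varepsilon$. The disc $|s-\lambda_n|<\eta$ meets $\re s>-\eta$ only if $\varepsilon|\omega_n|<2\eta$. For these modes, the arguments of $r_ne^{-\lambda_nh'}$ and $z_n$ differ by at most $2\eta c$. If $c$ is small, Lemma \ref{small} therefore applies with constants independent of $\varepsilon$. So one small gain keeps all closed-loop poles in one half-plane $\re s\le-\gamma<0$, uniformly in $\varepsilon$ and $h'$.
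\end{remark}

\section{Concluding remarks}

For the non-collocated beam (\ref{beam}), the infinite-dimensional observer can be replaced by a delay line, and the admissible delays depend only on the number $L$. With a periodic gain, the optimal decay rate is infinite at the positive rational multiples of $L^2/\pi$ and zero at all other delays (at least $4\delta$ in case (Y3)). For (Y1) and (Y2), Theorems \ref{nogo} and \ref{lti} characterize the sets of delay lines from which a stabilizing controller can be built. The answer is the same for time-invariant and time-varying controllers.

The periodic gains use the exact model, and we have not estimated their size or period. Theorem \ref{dichotomy} itself shows that the undamped beam tolerates no open set of delay errors. Remark \ref{damping} recovers a tolerance proportional to the damping ratio for the constant gain. We leave open the largest decay rate that can be kept with such a tolerance.

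\section{Appendix}

Here we prove Proposition \ref{spec}. The free modes solve
\begin{equation}\label{eig}
\left\{\begin{array}{l}
(EI\phi'')''=\mu^4\varrho\phi,\\
\phi(0)=\phi'(0)=\phi''(1)=0,\quad(EI\phi'')'(1)=-m\mu^4\phi(1).
\end{array}\right.
\end{equation}
This is a positive self-adjoint problem with compact resolvent for the norm $(\int_0^1\varrho|\phi|^2dx+m|\phi(1)|^2)^{1/2}$. Let $\phi_n$, $n\ge1$, be real orthonormal eigenfunctions, with $\mu_n>0$ in increasing order, and put $\omega_n=\mu_n^2$.

{\bf Step 1.} We show that the eigenvalues are simple and that $\phi_n''(0)$, $(EI\phi_n'')'(0)$ and $\phi_n(1)$ are nonzero. We use the positivity argument of Leighton and Nehari \cite{LN}. The vector $Y=(\phi,\phi',EI\phi'',(EI\phi'')')$ solves a cyclic first order system with positive coefficients. Hence, if $Y(0)$ is nonzero with nonnegative entries, all entries of $Y(1)$ are positive. Since $Y_1(0)=Y_2(0)=Y_3(1)=0$, every eigenfunction satisfies $Y_3(0)Y_4(0)<0$. A double eigenvalue would give an eigenfunction with $Y_3(0)=0$, so the eigenvalues are simple. If $\phi(1)=0$, then $Y_2(1)$ is the only nonzero entry of $Y(1)$. The same argument after the reflection $x\mapsto1-x$ gives $\phi(0)\ne0$, a contradiction.

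{\bf Step 2.} We find the asymptotics of the frequencies. Put $\xi(x)=\int_0^x(\varrho/EI)^{1/4}$ and $\alpha=\varrho^{-3/8}EI^{-1/8}$. We apply Birkhoff's expansions \cite[Chapter II, \S4]{Naimark} in the variable $\xi$. For large $\re\mu$ and $|\im\mu|\le1$, they give solutions $\psi_\epsilon$ of the differential equation in (\ref{eig}), indexed by $\epsilon\in\{\pm1,\pm i\}$ and analytic in $\mu$, with
\[
\psi_\epsilon^{(j)}(x)=(\epsilon\mu\xi'(x))^j\alpha(x)e^{\epsilon\mu\xi(x)}\Big[1+\frac{\alpha_j(x)}{\epsilon\mu}+O(\mu^{-2})\Big],\qquad0\le j\le3 .
\]
The $\alpha_j$ are smooth, and the remainders are uniform in $x$. Write $\phi$ with coefficients $A_1,\dots,A_4$ in the basis whose leading terms are
\[
\alpha\cos\mu\xi,\qquad\alpha\sin\mu\xi,\qquad\alpha e^{-\mu\xi},\qquad\alpha e^{-\mu(L-\xi)} .
\]
Put $\vartheta=\mu L$. After each boundary condition is divided by its leading factor, the four conditions have a matrix $M_0(\vartheta)+\mu^{-1}M_1(\vartheta)+O(\mu^{-2})$. The rows of $M_0$ express the equations
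\begin{gather*}
A_1+A_3=0,\qquad A_2-A_3=0,\qquad-A_1\cos\vartheta-A_2\sin\vartheta+A_4=0,\\
A_1\cos\vartheta+A_2\sin\vartheta+A_4=0\ \ (m>0),\qquad
A_1\sin\vartheta-A_2\cos\vartheta+A_4=0\ \ (m=0).
\end{gather*}
In both $M_0$ and $M_1$, the first two rows are constant with last entry zero. In the last two rows, the first two entries are linear in $(\cos\vartheta,\sin\vartheta)$, the third is zero and the fourth is constant. The determinant is therefore a nonzero constant times
\[
\sin(\mu L-\theta\pi)+\mu^{-1}(a_1\cos\mu L+a_2\sin\mu L)+O(\mu^{-2}),
\]
where $\theta=1/4$ if $m>0$ and $\theta=1/2$ if $m=0$. After shifting $\theta$ by an integer to fix the numbering, Rouch\'e's theorem gives
\[
\mu_nL=(n+\theta)\pi+a_3/n+O(n^{-2})
\]
with a real constant $a_3$. Squaring yields the first formula in (\ref{asy}). Together with Step 1, it also yields (H1).

{\bf Step 3.} We compute the boundary traces. The first three rows of $M_0$ have rank three, so an eigenfunction can be scaled to have
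\[
(A_1,A_2,A_3,A_4)=(-1,1,1,\sin\vartheta-\cos\vartheta)+O(n^{-1}).
\]
Since $\varrho\alpha^2=\xi'$, we get $\int_0^1\varrho\phi^2dx\to L$. At the ends,
\[
\phi''(0)\sim2\alpha(0)\xi'(0)^2\mu^2,\qquad\phi'''(0)\sim-2\alpha(0)\xi'(0)^3\mu^3 .
\]
If $m=0$, then $\phi(1)\sim2\alpha(1)\sin\vartheta$. If $m>0$, then $\phi'''(1)\sim-2\alpha(1)\xi'(1)^3\mu^3\cos\vartheta$, and the last boundary condition determines $\phi(1)$. Put $\sigma=0$ if $m=0$ and $\sigma=1$ if $m>0$. After normalization,
\begin{equation}\label{trace}
\phi_n(1)\sim(-1)^n\kappa_0\mu_n^{-\sigma},\qquad\phi_n''(0)\sim\kappa_2\mu_n^2,\qquad(EI\phi_n'')'(0)\sim\kappa_3\mu_n^3,
\end{equation}
with nonzero real constants $\kappa_0,\kappa_2,\kappa_3$. Also $\|\phi_n^{(j)}\|_\infty=O(n^j)$ for $j\le3$.

{\bf Step 4.} We pass to modal coordinates. Writing $w=\sum q_n\phi_n$ gives $\ddot q_n+\omega_n^2q_n=\phi_n(1)(u+F)$. The coordinates $X_{\pm n}=(\dot q_n\pm i\omega_nq_n)/\sqrt2$ turn the energy norm into the norm of $\mathbf H$. They satisfy (\ref{modal}) with
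\begin{equation}\label{coef}
b_n=\frac{\phi_{|n|}(1)}{\sqrt2},\qquad c_n=\frac{\Lambda\phi_{|n|}}{\sqrt2\,i\omega_n},
\end{equation}
where $\Lambda\phi=\phi''(0)$ for the strain and $\Lambda\phi=(EI\phi'')'(0)$ for the shear force.

It remains to check that the modal series is the physical trace. For initial data in $\mathcal S$ and smooth inputs vanishing near $t=0$, integration by parts gives $q_n=O(n^{-\sigma-4})$, locally uniformly in $t$. The series for $w$ then converges in $C^{2+\sigma}[0,1]$, so the two agree. For square integrable inputs, the trace is the extension by continuity. All remaining assertions follow from Step 1, (\ref{trace}), (\ref{coef}) and $0\ne\Theta(i\omega_n)\sim\sqrt{\pi i}\,\mu_n$. \qed

\end{document}
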